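# The Area under the Latency–Noise Curve Governs the Minimax Training Time of Synchronous Nonconvex Federated Learning with Exact Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—A synchronous round of federated learning lasts as long as its slowest participant. Latency-aware client selection therefore trades the expected length of a round against sampling noise, usually by choosing one point on a trade-off curve. In this paper, we show that the area under this curve determines the best worst-case training time of any algorithm. We consider smooth nonconvex objectives in unrestricted dimension, exact local gradients, and rounds without deadlines. Latencies are independent and identically distributed across rounds, with an arbitrary known joint distribution across clients, and no client holds more than half of the weighted smoothness. Up to absolute constants, the time needed to reach squared gradient norm $\epsilon$ from an initial gap $\Gamma$ is one full round plus $\Gamma/\epsilon$ times the area. The lower bound covers dynamic selection and any finite number of local steps. The upper bound uses probabilistic selection at several cohort sizes, computed by convex programming, and has clients evaluate gradients along forecasts of the global model. For $N$ equally weighted and equally smooth clients, it needs $O(\sqrt{\log N})$ local evaluations per round, and it loses at most that factor with a single evaluation.**

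***Index Terms*—Federated learning, client selection, latency heterogeneity, minimax complexity, nonconvex optimization.**

## I. Introduction

Federated learning trains a shared model on data that remain on edge devices [2]. Over wireless links, the response times of these devices are unequal, random, and correlated through shared channel conditions. A small cohort of participants responds quickly but describes the data poorly. A large cohort is accurate but probably contains a straggler. Client selection decides how these two costs are balanced.

Existing strategies fall into two groups. *Dynamic* strategies choose participants from observed losses, updates, or response times [3], [4]. *Probabilistic* strategies sample from a distribution that minimizes a convergence bound [1], [5], [6]. In particular, Chen *et al.* [1] draw $M$ participants with replacement from a vector $\mathbf p$, express the expected straggler latency exactly, and optimize $(\mathbf p,M)$ against a nonconvex bound for federated averaging. Their solver guarantees a stationary point in $\mathbf p$, and they leave open a common framework for comparing probabilistic and dynamic selection. Minimizing the bound of one algorithm also leaves the underlying question unanswered: how short can training be?

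Complexity theory answers this question for other costs. When each client access has unit cost, SPIDER and PAGE [7], [8] match the lower bound of Peng *et al.* [9]. Mohri *et al.* [10] study unequal additive costs for convex problems. Jiang *et al.* [11] give upper bounds when different selection strategies have different prices. For asynchronous workers with fixed speeds and a smooth average objective, the optimal time contains a term proportional to the largest latency [12]. None of these results covers the expected maximum of correlated latencies, which is not additive over clients.

We determine the minimax training time for this cost. The model, stated in Section II, assumes smooth local objectives, exact local gradients, no dominant client, and synchronous rounds with independent latency vectors of known distribution. Our contributions are as follows:

1) We show that, up to absolute constants and one full round, the minimax time is $\Gamma/\epsilon$ times the area under the latency–noise curve of probabilistic selection. This holds once clients may evaluate a number of gradients per round of the order of the square root of a logarithm.
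2) We attain this time with cohorts drawn independently of the training history, using probabilities obtained from convex programs. Dynamic selection thus gains at most a constant factor in the worst case.
3) We prove the matching lower bound for all randomized algorithms with any finite number of local steps.
4) We evaluate the area in closed form. With a fixed latency order, the cost per iteration is a weighted *mean* latency. With equal clients and independent Pareto latencies, every fixed $(\mathbf p,M)$ is polynomially suboptimal in $N$ at high accuracy.

Several ingredients come from earlier work. Nested gradient differences appear in [13], and predicted models have been used against staleness in [14]. Our forecasting inequality is a discrete relative of Dorronsoro's square-function estimate [15]. The lower bound uses gated chains with a radial map [16], [17], hidden directions shared among components [9], and links that alternate between two groups of machines [18]. What is new is the area formula, the use of forecasts to remove the logarithmic loss of nesting, and the duality that converts a latency distribution into a hard instance.

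Section II presents the model. Section III gives the main results, Section IV examines special cases, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Federated Learning

A server and clients $\mathcal N=\{1,\dots,N\}$ minimize
$$f(x)=\sum_{i=1}^N d_iF_i(x),\qquad d_i>0,\quad \sum_i d_i=1,$$
over a Euclidean space, starting from $x_0=0$.

**Assumption 1.** *Each $F_i$ is bounded below and has an $L_i$-Lipschitz gradient, with $L_i>0$. Moreover, $f(0)-\inf f\le\Gamma$.*

Write $f_i=d_iF_i$, $\ell_i=d_iL_i$, and $L=\sum_i\ell_i$. For a vector indexed by clients, write $\ell(A)=\sum_{i\in A}\ell_i$, and likewise for other such vectors. The local objectives may be arbitrarily different.

**Assumption 2.** *$\ell_i\le L/2$ for every $i$.*

Assumption 2 is needed only for lower bounds. It prevents one client from doing nearly all the training locally.

### B. Latency Model

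Client $i$ has response time $\delta_i^r\ge0$ in round $r$, including computation and transmission.

**Assumption 3.** *The vectors $(\delta_1^r,\dots,\delta_N^r)$ are independent and identically distributed (I.I.D.) over $r$, and independent of the objectives. Also, $0<\mathbb E\delta_i<\infty$.*

The dependence between clients is arbitrary. A round with participant set $\mathcal M^r$ lasts $\max_{i\in\mathcal M^r}\delta_i^r$. Let $D=\mathbb E\max_{i\in\mathcal N}\delta_i$ be the expected length of a full round.

### C. Client Selection Model

Before the latencies of round $r$ are revealed, the server chooses a nonempty $\mathcal M^r$ by any randomized rule that depends on the past. Each participant receives the whole history. It evaluates $(F_i,\nabla F_i)$ at up to $I<\infty$ points, each of which may depend on its earlier evaluations, and reports the results. The server eventually stops and outputs a point $\hat x$. This model includes federated averaging with local gradient steps, variance reduction, and biased or loss-based selection.

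In contrast to [1], local gradients are exact, as after a pass over a local dataset, and their norms are not assumed bounded. The constants $d_iL_i$ take the place of the weighted gradient bounds used there.

### D. Problem Formulation

The algorithm knows $d_i$, $L_i$, $\Gamma$, $\epsilon$, and the latency distribution. Call it *valid* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance satisfying Assumption 1, in every dimension. We seek
$$\mathcal T^*=\inf_{\text{valid algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_r\max_{i\in\mathcal M^r}\delta_i^r .\tag{P1}$$
Below, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## III. Training Scheduling with Multilevel Client Selection

### A. Analytical Expression of Expected Latency

For each nonempty $A\subseteq\mathcal N$, define
$$\mu_A=\int_0^\infty\mathbb P\big(\{i:\delta_i>\tau\}=A\big)\,d\tau .$$
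This is the expected time for which exactly the clients in $A$ are still working. We call the sets in $\mathcal A=\{A:\mu_A>0\}$ *straggler patterns*. Then $D=\sum_A\mu_A$, and a cohort $S$ has expected latency $\sum_{A:A\cap S\ne\emptyset}\mu_A$.

Let $R_A$ count the rounds whose cohort meets $A$. Each cohort is chosen before its latencies are drawn, so the expected training time equals
$$\mathbb E\sum_A\mu_AR_A.\tag{1}$$

Now draw $M\ge1$ clients with replacement from a positive probability vector $\mathbf p$. The expected latency and the variance factor are
$$\Lambda(\mathbf p,M)=\sum_A\mu_A\big[1-(1-p(A))^M\big],\qquad V(\mathbf p,M)=\frac1M\sum_i\frac{\ell_i^2}{p_i}.$$
For a fixed latency order, $\Lambda$ is the per-round expression of [1]. Define the *latency–noise curve* and its area by
$$\mathcal C(v)=\inf\{\Lambda(\mathbf p,M):V(\mathbf p,M)\le v^2\},\qquad \Phi=\int_0^L\mathcal C(v)\,dv.\tag{2}$$
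The function $\mathcal C$ is nonincreasing and at most $D$.

### B. Minimax Training Time

Set $K=\lceil\log_2(L/\min_i\ell_i)\rceil$ and $m=\lceil\sqrt K\rceil$. For equal $\ell_i$, we have $K=\lceil\log_2N\rceil$.

**Theorem 1.** *Let Assumptions 1 to 3 hold and $0<\epsilon\le L\Gamma/4$. For every finite $I\ge1$,*
$$c\Big(D+\frac{\Gamma\Phi}{\epsilon}\Big)\le\mathcal T^*\le D+744\Big\lceil\frac{2m}{I}\Big\rceil\frac{\Gamma\Phi}{\epsilon}.$$
*In particular, $\mathcal T^*\asymp D+\Gamma\Phi/\epsilon$ whenever $I\ge2m$.*

Theorem 1 follows from (1) and Theorems 2 and 3 below.

**Remark 1.** *The constants do not depend on $N$, the weights, or the latency distribution. With $I=1$, each participant uploads one vector per round, and the bounds differ by $O(\sqrt K)$.*

### C. Convergence Analysis

The algorithm uses one point of the curve for each time scale. For $0\le k<K$, choose $(\mathbf p^k,M_k)$ with
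$$V(\mathbf p^k,M_k)\le 4^{-k}L^2,\qquad\Lambda(\mathbf p^k,M_k)\le6\,\mathcal C(2^{-k}L).\tag{3}$$
Section III-E constructs such pairs.

Put $x_t=x_0$ for $t<0$, and let $t_k=2^k\lfloor t/2^k\rfloor$. For $0\le k\le K$, the level-$k$ *forecast* of $x_t$ is
$$y_k(t)=x_{t_k}+\frac1m\Big\lfloor\frac{m(t-t_k)}{2^k}\Big\rfloor\big(x_{t_k}-x_{t_k-2^k}\big).$$
Thus $y_0(t)=x_t$. While $t$ runs through a block with fixed $t_k$, the points $y_k(t)$ and $y_{k+1}(t)$ take at most $2m$ values in total. All of them are known when the block begins.

**Algorithm 1: Multilevel selection with forecasts**

Set $\gamma=1/(31L)$ and $T=\lceil62L\Gamma/\epsilon\rceil$. For $t=0,\dots,T-1$:

1) If $2^K$ divides $t$, all clients report their gradients at $y_K(t')$ for $t\le t'<t+2^K$.
2) For $k=K-1,\dots,0$, if $t>0$ and $2^k$ divides $t$, draw a fresh multiset $\mathcal M_k$ of $M_k$ clients from $\mathbf p^k$. They report their gradients at $y_k(t')$ and $y_{k+1}(t')$ for $t\le t'<t+2^k$.
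3) Using the latest cohort of each level, set $x_{t+1}=x_t-\gamma g_t$, where
$$g_t=\nabla f(y_K(t))+\sum_{k=0}^{K-1}\sum_{i\in\mathcal M_k}\frac{\nabla f_i(y_k(t))-\nabla f_i(y_{k+1}(t))}{M_kp_i^k}.$$

Output a uniformly chosen point of $x_0,\dots,x_{T-1}$.

For $t<2^k$, both forecasts equal $x_0$, so the level-$k$ correction is zero and needs no cohort. A client drawn several times responds once. Each cohort needs at most $\lceil 2m/I\rceil$ rounds.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 1 is valid, and its expected training time is at most $D+744\lceil2m/I\rceil\Gamma\Phi/\epsilon$.*

Without forecasts, every level could contribute the same variance, and a factor $K$ would appear. However, a trajectory cannot bend substantially at all time scales at once, and this makes the forecast errors summable over the levels. The full proof is in Appendix A.

### D. Lower Bound

For a nonempty family $\mathcal F$ of nonempty sets, define
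$$\sigma_{\mathcal F}=\max_\nu\sum_i\ell_i\sqrt{\nu[i]},\qquad\nu[i]=\sum_{A\in\mathcal F:\,i\in A}\nu_A,$$
where $\nu$ ranges over probability vectors on $\mathcal F$. Fix any maximizer $\nu^{\mathcal F}$. Note that $\sigma_{\mathcal F}\le L$. Consider the following dual linear programs, indexed by all nonempty $\mathcal F\subseteq\mathcal A$:
$$
\begin{aligned}
Z&=\min_{\rho\ge0}\Big\{\sum_A\mu_A\rho_A:\ \sum_A\nu_A^{\mathcal F}\rho_A\ge\sigma_{\mathcal F}\ \ \forall\mathcal F\Big\}\\
&=\max_{a\ge0}\Big\{\sum_{\mathcal F}a_{\mathcal F}\sigma_{\mathcal F}:\ \sum_{\mathcal F}a_{\mathcal F}\nu_A^{\mathcal F}\le\mu_A\ \ \forall A\Big\}.
\end{aligned}\tag{P2}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and $0<\epsilon\le L\Gamma/4$. Let $\mu$ be any nonnegative weights whose support $\mathcal A$ covers $\mathcal N$, and put $D=\sum_A\mu_A$. Then $\Phi\le39Z$, and every valid algorithm with finite $I$ satisfies*
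$$\sup_{\text{instances}}\mathbb E\sum_A\mu_AR_A\ge c\,(D+\Gamma Z/\epsilon).$$

A primal solution of (P2) yields good selection probabilities at every noise level. A dual solution yields an instance in which progress requires meeting many straggler patterns. The full proof is in Appendix B.

Comparing Theorems 2 and 3 with $I=2m$ as $\epsilon\to0$ gives $Z\le C\Phi$. Hence, under Assumption 2,
$$\Phi\asymp Z.\tag{4}$$

**Remark 2.** *If participant $i$ also occupies a shared uplink for an additional fixed time, adding that time to $\mu_{\{i\}}$ extends both theorems to this cost.*

### E. Computing the Selection Probabilities

The optimization in (2) is nonconvex and contains an integer variable. Nevertheless, it is within a constant factor of a convex program. For $q\in[0,1]^{\mathcal A}$, put $c_i(q)=\sum_{A\ni i}\mu_A(1-q_A)^2$ and $G(q)=\sum_i\ell_i\sqrt{c_i(q)}$. The function $G$ is a sum of norms of affine maps, so the following program is convex:
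$$J(v)=\min_{q\in[0,1]^{\mathcal A}}\ \sum_A\mu_Aq_A^2+\frac{G(q)^2}{v^2}.\tag{P3}$$

**Proposition 1.** *For $0<v\le L$, we have $J(v)\le\mathcal C(v)\le6J(v)$. Given a minimizer $q$, define*
$$\frac1{\pi_i}=\frac{v^2}{2\ell_i}\Big(\frac1L+\frac{\sqrt{c_i(q)}}{G(q)}\Big),$$
*omitting the last fraction if $G(q)=0$. Then $\mathbf p=\pi/\pi(\mathcal N)$ and $M=\lceil\pi(\mathcal N)\rceil$ satisfy $V\le v^2$ and $\Lambda\le6J(v)$.*

The proof is in Appendix C. These pairs satisfy (3), with $4^k\le M_k\le2\cdot4^k$. A distribution supported on $n$ latency vectors has at most $nN$ patterns, so (P3) has polynomial size for an empirical latency trace.

## IV. Case Studies

The following results assume the hypotheses of Theorem 1 and $I\ge2m$. They are proved in Appendix D.

### A. Fixed Latency Order

**Corollary 1.** *If $\delta_1\le\dots\le\delta_N$ almost surely, then*
$$\mathcal T^*\asymp\mathbb E\delta_N+\frac\Gamma\epsilon\sum_id_iL_i\,\mathbb E\delta_i.$$

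This is the ordering used in [1]. Although every round waits for its slowest participant, the largest latency is paid only once.

### B. Exchangeable Latencies

**Corollary 2.** *Let $\ell_i=L/N$ and let the latencies be exchangeable. With $N_\tau=|\{i:\delta_i>\tau\}|$,*
$$\Phi\asymp L\,\mathbb E\int_0^\infty\sqrt{N_\tau/N}\,d\tau .$$
*For I.I.D. clients, this expectation is at most $\int_0^\infty\sqrt{\mathbb P(\delta>\tau)}\,d\tau$ and tends to that value as $N\to\infty$.*

Unpredictable stragglers are therefore more costly than persistent ones, since the tail probability is replaced by its square root.

**Corollary 3.** *Let $\ell_i=L/N$, and let the clients be I.I.D. with $\mathbb P(\delta>\tau)=\tau^{-\alpha}$ for $\tau\ge1$, where $\alpha>2$. Then $\mathcal T^*=\Theta_\alpha(N^{1/\alpha}+L\Gamma/\epsilon)$. Any valid algorithm that draws every cohort afresh from one fixed $(\mathbf p,M)$ needs worst-case time at least $cN^{1/(2\alpha)}L\Gamma/\epsilon$, whatever its update rule.*

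### C. Similar Local Objectives

When the local objectives have similar curvature, the smoothness constant can be replaced by a measure of data heterogeneity.

**Corollary 4.** *Let $0<\zeta\le\bar L$, and consider the instances with $L_i=\bar L$ in which every $F_i-F_j$ has a $\zeta$-Lipschitz gradient. Let $\Phi_d$ be the area computed with $\ell_i=d_i$. If $\epsilon\le\zeta\Gamma/8$ and additionally $I\ge\lceil\bar L/\zeta\rceil+1$, the minimax time over this class is of order $D+\zeta\Gamma\Phi_d/\epsilon$, with absolute constants.*

Here data heterogeneity enters through $\zeta$, and latency heterogeneity enters through $\Phi_d$.

## V. Conclusion

For synchronous nonconvex training with exact local gradients and latency vectors that are I.I.D. over rounds, we have characterized the minimax training time up to absolute constants, given at least $2m$ local evaluations per round and no dominant client. The answer is set by the area under the latency–noise curve of probabilistic selection. An order-optimal schedule uses all scales of this curve and need not adapt its cohorts to the training history.

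The analysis does not cover deadlines, knowledge of the current channel before selection, or prescribed gradient bounds, and the upper bound does not cover stochastic local gradients. Removing the factor $\sqrt K$ between the bounds for $I=1$ also remains open here.

## Appendix A: Proof of Theorem 2

Write $\phi_t=x_{t+1}-x_t$ for $0\le t<T$, and extend the trajectory constantly in both directions. Norms of sequences are $\ell_2$ norms over $\mathbb Z$.

### A. Lemma 1 & Proof

**Lemma 1.** *Every trajectory satisfies*
$$\sum_t\sum_{k=0}^K4^{-k}\|x_t-y_k(t)\|^2\le100\|\phi\|^2.$$

*Proof.* Let $P_k$ average a sequence over each dyadic block of length $2^k$. The sequences $\chi^j=(P_j-P_{j+1})\phi$, $j\ge0$, are orthogonal and sum to $\phi$ in $\ell_2$.

If the floor is omitted from the forecast, its error divided by $2^k$ is
$$(U_k\phi)_t=2^{-k}\sum_{s=t_k}^{t-1}\big(\phi_s-(P_k\phi)_{t-2^k}\big).$$
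Each $U_k$ is a bounded linear operator. We bound it on each $\chi^j$.

Suppose $j<k$. Then $\chi^j$ sums to zero on every dyadic block of length $2^{j+1}$. Hence $P_k\chi^j=0$, and only the last incomplete block of that length contributes to the sum. The Cauchy–Schwarz inequality gives
$$\|U_k\chi^j\|\le2^{j+1-k}\|\chi^j\|.$$

Suppose $j\ge k$. Then $\chi^j$ is constant on dyadic blocks of length $2^j$, and $\|(U_k\chi^j)_t\|\le\|\chi^j_t-\chi^j_{t-2^k}\|$. This difference vanishes outside the first $2^k$ positions of each such block. Therefore
$$\|U_k\chi^j\|\le2\cdot2^{-(j-k)/2}\|\chi^j\|.$$

The coefficients sum over $j-k\in\mathbb Z$ to $2+2/(1-2^{-1/2})<9$. Young's convolution inequality now gives $\sum_k\|U_k\phi\|^2\le81\|\phi\|^2$.

The floor changes $2^{-k}y_k(t)$ by at most $\|(P_k\phi)_{t-2^k}\|/m$, and it has no effect when $k=0$. Over all levels, these changes have norm at most $\sqrt K\|\phi\|/m\le\|\phi\|$. The triangle inequality completes the proof. ∎

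### B. Lemma 2 & Proof

**Lemma 2.** *Let $e_t=g_t-\nabla f(x_t)$. For any update rule that determines $x_{t+1}$ from the information available at iteration $t$,*
$$\sum_{t<T}\mathbb E\|e_t\|^2\le900L^2\,\mathbb E\|\phi\|^2.\tag{5}$$

*Proof.* Fix $t$. Just before the level-$k$ cohort is drawn at iteration $t_k$, both $y_k(t)$ and $y_{k+1}(t)$ are determined. Conditionally on that history, the level-$k$ correction has mean $\nabla f(y_k(t))-\nabla f(y_{k+1}(t))$. By (3), its variance is at most $4^{-k}L^2\|y_k(t)-y_{k+1}(t)\|^2$.

These means telescope with $\nabla f(y_K(t))$ to $\nabla f(x_t)$. The errors of higher levels are determined before this draw, so the errors of different levels are orthogonal in expectation. Finally,
$$2^{-k}\|y_k(t)-y_{k+1}(t)\|\le2^{-k}\|x_t-y_k(t)\|+2\cdot2^{-k-1}\|x_t-y_{k+1}(t)\|.$$
Lemma 1 gives (5), with constant $(10+20)^2$. ∎

### C. Proof of Theorem 2

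Smoothness gives the descent inequality used in [8]:
$$f(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|\phi_t\|^2+\frac\gamma2\|e_t\|^2.$$
Sum over $t$ and apply (5). Since $900L^2\gamma^2+L\gamma\le1$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{62L\Gamma}{T}\le\epsilon.$$

It remains to count time. The initial full round evaluates only $x_0$ and costs $D$. Afterward, level $k$ is called at most $(T-1)2^{-k}$ times. By monotonicity of $\mathcal C$,
$$\sum_{k<K}2^{-k}\Lambda(\mathbf p^k,M_k)\le\frac{12}L\int_{2^{-K}L}^L\mathcal C(v)\,dv.$$

For $v\le2^{-K}L\le\min_i\ell_i$, the constraint $V\le v^2$ forces $Mp_i\ge1$ for all $i$. Every pattern is then met with probability at least $1-1/e$, so $\mathcal C(v)\ge D/2$. Hence
$$2^{-K}D\le\frac2L\int_0^{2^{-K}L}\mathcal C(v)\,dv.$$
The total time is at most $D+12\lceil2m/I\rceil(T-1)\Phi/L$, and $T-1\le62L\Gamma/\epsilon$. ∎

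## Appendix B: Proof of Theorem 3

### A. Lemma 3 & Proof

**Lemma 3.** *Let $\pi\in(0,\infty)^N$ satisfy $\sum_i\ell_i^2/\pi_i\le v^2\le L^2$. Then $\mathbf p=\pi/\pi(\mathcal N)$ and $M=\lceil\pi(\mathcal N)\rceil$ satisfy $V\le v^2$. The resulting cohort meets $A$ with probability at most $\min\{1,2\pi(A)\}$.*

*Proof.* Cauchy–Schwarz gives $\pi(\mathcal N)\ge L^2/v^2\ge1$. Thus $\pi_i\le Mp_i\le2\pi_i$, which implies both claims. ∎

### B. Lemma 4 & Proof

**Lemma 4.** *For each $i\in\bigcup\mathcal F$, we have $\nu^{\mathcal F}[i]>0$. On this union, define*
$$\pi_i^{\mathcal F}=\frac{\ell_i}{\sigma_{\mathcal F}\sqrt{\nu^{\mathcal F}[i]}}.$$
*Then $\pi^{\mathcal F}(A)\le1$ for all $A\in\mathcal F$, with equality if $\nu_A^{\mathcal F}>0$. Moreover, $\sum_{i\in\bigcup\mathcal F}\ell_i^2/\pi_i^{\mathcal F}=\sigma_{\mathcal F}^2$.*

*Proof.* If $\nu[i]=0$, moving mass $\eta$ to a set containing $i$ gains order $\sqrt\eta$ and loses $O(\eta)$. This contradicts maximality.

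The derivative of the objective in $\nu_A$ is $\sigma_{\mathcal F}\pi^{\mathcal F}(A)/2$. It is constant on the support of the maximizer and no larger elsewhere. Since
$$\sum_A\nu^{\mathcal F}_A\pi^{\mathcal F}(A)=\sum_i\pi_i^{\mathcal F}\nu^{\mathcal F}[i]=1,$$
the constant value of $\pi^{\mathcal F}(A)$ is one. The last identity follows by substitution. ∎

### C. Lemma 5 & Proof

**Lemma 5.** $\Phi\le39Z$.

*Proof.* Let $\rho$ solve the primal problem in (P2). The families $\{A\}$ force $\rho_A>0$.

Fix $v\le L$ and put $\mathcal F_j=\{A\in\mathcal A:\rho_A\le2^{-j}v\}$. If $\mathcal F_j$ is nonempty, its constraint gives $\sigma_{\mathcal F_j}\le2^{-j}v$. Define
$$\frac1{\pi_i}=\frac{v^2}{2L\ell_i}+\frac18\sum_{j\ge0:\ i\in\bigcup\mathcal F_j}\frac{2^{3j/2}}{\pi_i^{\mathcal F_j}}.$$
By Lemma 4,
$$\sum_i\frac{\ell_i^2}{\pi_i}\le v^2\Big(\frac12+\frac18\sum_{j\ge0}2^{-j/2}\Big)\le v^2.$$

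If $\rho_A\le v$, take the largest $j$ with $A\in\mathcal F_j$. Then $2^{-j}<2\rho_A/v$, and
$$\pi(A)\le8\cdot2^{-3j/2}\le23(\rho_A/v)^{3/2}.$$
Lemma 3 therefore gives
$$\mathcal C(v)\le\sum_A\mu_A\min\{1,46(\rho_A/v)^{3/2}\}.$$
The minimum integrates over $v>0$ to $3\cdot46^{2/3}\rho_A\le39\rho_A$. ∎

### D. Lemma 6 & Proof

We now construct one hard chain. By Assumption 2, the clients split into $\mathcal N_1$ and $\mathcal N_2$, each of $\ell$-weight at least $L/4$. Indeed, add clients to $\mathcal N_1$ until its weight first reaches $L/4$.

Fix a family $\mathcal F$ and an integer $n\ge1$. The chain has stages $s=1,\dots,3n$, which use the families $\mathcal F$, $\{\mathcal N_1\}$, $\{\mathcal N_2\}$ in cyclic order. Let $\nu^s$ and $\pi^s$ be the vectors of Lemma 4 for stage $s$.

The stage variable $x_s$ has one block $\mathbb R^b$ for each set $A$ in the stage's family. Let $z_{s,A}$ be a unit vector in that block, and define
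$$u_s=\sum_A\sqrt{\nu_A^s}\,z_{s,A},\qquad u_{s,i}=\pi_i^s\sum_{A\ni i}\sqrt{\nu_A^s}\,z_{s,A},$$
with $u_{s,i}=0$ if no set of the family contains $i$. Lemma 4 gives
$$\|u_s\|=1,\qquad\sum_iu_{s,i}=u_s,\qquad\|u_{s,i}\|\le4\ell_i/\sigma_{\mathcal F}.$$

Fix a smooth nondecreasing function $\psi$ that equals zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Put
$$\bar x=\frac{x}{\sqrt{1+\|x\|^2}},\qquad h(x)=\frac{\sqrt{1+\|x\|^2}-1}{2},\qquad\theta_s=\langle u_s,\bar x_s\rangle,$$
and let $\theta_0=1$. Client $i$ holds
$$H_i=\sum_{s=1}^{3n}\Big(\frac{\ell_i}L\big[h(x_s)-\psi(\theta_{s-1})\big]-\psi(\theta_{s-1})\langle u_{s,i},\bar x_s\rangle\Big).$$
Their sum is
$$H=\sum_{s=1}^{3n}\big[h(x_s)-\psi(\theta_{s-1})(1+\theta_s)\big].$$

**Lemma 6.** *There is an absolute constant $\kappa$ such that:*

1) *Each $H_i$ is bounded below and has a $\kappa\ell_i/\sigma_{\mathcal F}$-Lipschitz gradient.*
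2) $H(0)-\inf H\le6n$.
3) *If $\theta_{3n}<1/2$, then $\|\nabla H\|\ge1/8$.*

*Proof.* The value, gradient, and Hessian of $\langle u,\bar x\rangle$ are bounded by $C\|u\|$, and $\nabla h=\bar x/2$. Each summand of $H_i$ thus has Hessian norm at most $C\ell_i/\sigma_{\mathcal F}$. It involves two consecutive stages, so the odd and the even summands each have a block-diagonal total Hessian. Since $h\ge0$ and the other terms are bounded, 1) follows.

For 2), note that $H(0)=-1$ and $H\ge-6n$.

For 3), take the first $s$ with $\theta_s<1/2$, so that $\psi(\theta_{s-1})=1$. Then
$$\nabla_{x_s}H=\tfrac12\bar x_s-\beta(u_s-\theta_s\bar x_s),\qquad\beta=\big[1+\psi'(\theta_s)(1+\theta_{s+1})\big]\sqrt{1-\|\bar x_s\|^2},$$
where the $\psi'$ term is absent if $s=3n$. In all cases $\beta\ge\sqrt{1-\|\bar x_s\|^2}$.

The component along $u_s$ is $\theta_s/2-\beta(1-\theta_s^2)$. It is at most $-1/8$ if $\theta_s\le-1/2$, or if $|\theta_s|\le1/2$ and $\beta\ge1/2$.

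In the remaining case, $|\theta_s|\le1/2$ and $\beta<1/2$, so $\|\bar x_s\|^2>3/4$. The component orthogonal to $u_s$ then has norm
$$(1/2+\beta\theta_s)\sqrt{\|\bar x_s\|^2-\theta_s^2}\ge\frac1{4\sqrt2}>\frac18.\qquad ∎$$

### E. Proof of Theorem 3

Fix a valid algorithm. Let $B$ be its worst-case value of $\mathbb E\sum_A\mu_AR_A$, and assume $B<\infty$. We regard the actual latencies as part of its random seed.

*Step 1: every client must be contacted.* In one dimension, take $f_i(x)=\ell_ix^2/2-\xi_ix$. Let $\xi_1,\dots,\xi_{N-1}$ be independent centered Gaussians of variance $\varsigma^2$. Choose $\xi_N$ so that $\sum_i\xi_i=\omega\sqrt{2L\Gamma}$, where $\omega$ is a uniform sign. The initial gap is $\Gamma$, and $|f'(\hat x)|^2\ge2L\Gamma$ whenever $\omega\hat x\le0$.

For a proper subset $U\subset\mathcal N$, the two conditional laws of $(\xi_i)_{i\in U}$ given $\omega$ are Gaussians with a fixed mean difference and a common nonsingular covariance proportional to $\varsigma^2$. Their total variation distance tends to zero as $\varsigma\to\infty$. The event that exactly $U$ is contacted and $\hat x$ has a given sign depends only on these coordinates and the seed.

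Let $\eta$ be the probability that some client is never contacted. Summing over $U$ gives $\mathbb P(\omega\hat x\le0)\ge\eta/2-o(1)$. Validity and $\epsilon\le L\Gamma/4$ imply $\eta\le1/4+o(1)$. If all clients are contacted, every $R_A\ge1$. Therefore
$$B\ge D/2.\tag{6}$$

*Step 2: the hard instance.* Let $a$ solve the dual problem in (P2). Set
$$n_{\mathcal F}=\Big\lfloor\frac{\sigma_{\mathcal F}\Gamma}{3072\kappa\epsilon}\Big\rfloor,\qquad W=\sum_{\mathcal F}a_{\mathcal F}n_{\mathcal F}.$$
Dual feasibility gives $\sum_{\mathcal F}a_{\mathcal F}\le D$, so
$$W\ge\frac{\Gamma Z}{3072\kappa\epsilon}-D.\tag{7}$$
We will prove $B\ge W/200$, and may assume $W>0$.

For each family with $w_{\mathcal F}:=a_{\mathcal F}n_{\mathcal F}/W>0$, take a chain of $3n_{\mathcal F}$ stages on its own variables $x^{\mathcal F}$. Define
$$f_i(x)=\sum_{\mathcal F}\frac{\sigma_{\mathcal F}\lambda_{\mathcal F}^2}{\kappa}H_i^{\mathcal F}\big(x^{\mathcal F}/\lambda_{\mathcal F}\big),\qquad\lambda_{\mathcal F}^2=\frac{512\kappa^2w_{\mathcal F}\epsilon}{\sigma_{\mathcal F}^2}.$$
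The variables of different chains are disjoint, so Lemma 6 shows that $\nabla f_i$ is $\ell_i$-Lipschitz. The initial gap is at most $\sum_{\mathcal F}w_{\mathcal F}\Gamma=\Gamma$. A chain whose last alignment $\theta_{3n_{\mathcal F}}$ is below $1/2$ contributes at least $8w_{\mathcal F}\epsilon$ to $\|\nabla f\|^2$.

Draw all vectors $z_{s,A}$ independently and uniformly from their unit spheres. The block dimension $b$ is chosen below.

*Step 3: phases.* For each chain, divide the rounds into successive phases. A phase closes with the first round after which the sets of $\mathcal F$ met during that phase have total $\nu^{\mathcal F}$-mass greater than $1/64$. Call the chain *finished* once $n_{\mathcal F}$ phases have closed. A finished chain satisfies
$$\sum_A\nu_A^{\mathcal F}R_A\ge n_{\mathcal F}/64.\tag{8}$$

*Step 4: unfinished chains have large gradients.* Every round costs at least $c_{\min}=\min_i\sum_{A\ni i}\mu_A>0$. By Markov's inequality, the algorithm stops within $r_0=\lceil100B/c_{\min}\rceil$ rounds with probability at least $0.99$. The number $r_0$ does not depend on $b$.

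Define a reference run, with the same seed and at most $r_0$ rounds, by modifying the answers in unfinished chains. Extend the algorithm arbitrarily to any histories on which it is undefined. Consider a round in phase $j$ of a chain, and put $s=3j-2$. Once the cohort is chosen, it is known whether this round closes the phase. Give participant $i$ the cutoff
$$s^*=\begin{cases}s,&\text{if the round does not close the phase},\\ s+2,&\text{if it does and }i\in\mathcal N_1,\\ s+1,&\text{if it does and }i\in\mathcal N_2.\end{cases}$$
Answer its queries from $H_i$ with $\psi(\theta_{s'})$ replaced by zero for all $s'\ge s^*$. This truncated function depends only on the stages before $s^*$ and on $u_{s^*,i}$. In a closing round, $u_{s^*,i}=0$, because stage $s^*$ belongs to the other group.

Expose to participant $i$ all vectors of the stages before $s^*$. In a nonclosing round, also expose the $z_{s,A}$ whose sets have been met in the current phase, including this round. After a closing round, expose all stages through $s+2$ to everyone.

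By induction on the rounds, the history and all of the participant's adaptive queries are functions of the seed and the vectors exposed to it. The choice of which vectors to expose depends only on the seed and earlier exposures. Conditionally on this information, the unexposed vectors remain independent and uniform.

Fix a query and a stage $s'\ge s^*$. The exposed part of $u_{s'}$ has norm at most $1/8$, so it contributes at most $1/8$ to $\theta_{s'}$. The unexposed contribution has conditional mean zero and variance at most $1/b$. Chebyshev's inequality gives
$$\mathbb P(\theta_{s'}\ge1/4)\le64/b.$$
The same bound holds at the output for the last stage of an unfinished chain, since that stage is unexposed.

There are at most $r_0NI+1$ points and finitely many stages. For sufficiently large $b$, with probability at least $0.99$, all these alignments are below $1/4$. The truncated and true functions then agree in a neighborhood of every query, so the real and reference runs coincide. Thus, with probability at least $0.98$,
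$$\|\nabla f(\hat x)\|^2\ge8\epsilon\sum_{\mathcal F\text{ unfinished}}w_{\mathcal F}.$$

*Step 5: conclusion.* Validity gives $\mathbb P(\|\nabla f(\hat x)\|^2>4\epsilon)\le1/4$. With probability at least $0.73$, the finished chains therefore have total weight at least $1/2$. On that event, dual feasibility and (8) give
$$\sum_A\mu_AR_A\ge\sum_{\mathcal F}a_{\mathcal F}\sum_A\nu_A^{\mathcal F}R_A\ge\frac1{64}\sum_{\mathcal F\text{ finished}}a_{\mathcal F}n_{\mathcal F}\ge\frac W{128}.$$
Hence $B\ge W/200$. Together with (6) and (7), this yields $B\ge c(D+\Gamma Z/\epsilon)$. Lemma 5 gives the remaining claim. ∎

## Appendix C: Proof of Proposition 1

For $y\ge0$,
$$\frac y{1+y}=\min_{0\le q\le1}\big[q^2+(1-q)^2y\big].\tag{9}$$

Take a pair $(\mathbf p,M)$ with $V\le v^2$, and put $\pi=M\mathbf p$. The cohort meets $A$ with probability at least $1-e^{-\pi(A)}\ge\pi(A)/(1+\pi(A))$. By (9), some $q$ satisfies
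$$\Lambda\ge\sum_A\mu_Aq_A^2+\sum_i\pi_ic_i(q).$$
Cauchy–Schwarz bounds the last sum below by $G(q)^2/v^2$. Thus $\mathcal C(v)\ge J(v)$.

Conversely, the vector $\pi$ in the proposition satisfies $\sum_i\ell_i^2/\pi_i\le v^2$ and $\sum_i\pi_ic_i(q)\le2G(q)^2/v^2$. Apply Lemma 3, the inequality $\min\{1,2y\}\le3y/(1+y)$, and (9). They give $V\le v^2$ and
$$\Lambda\le3\Big(\sum_A\mu_Aq_A^2+\frac{2G(q)^2}{v^2}\Big)\le6J(v).\qquad ∎$$

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.* The patterns are nested. For any family, $\nu^{\mathcal F}$ is therefore the point mass on its largest set. The primal constraints of (P2) become $\rho_A\ge\ell(A)$, so
$$Z=\sum_A\mu_A\ell(A)=\sum_i\ell_i\mathbb E\delta_i.$$
Apply (4) and Theorem 1. ∎

*Proof of Corollary 2.* Let $E=\sum_A\mu_A\sqrt{|A|/N}$, which equals the stated expectation. Uniform sampling with $M=\lceil L^2/v^2\rceil$ gives
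$$\mathcal C(v)\le\sum_A\mu_A\min\Big\{1,\frac{2|A|L^2}{Nv^2}\Big\}.$$
Integration yields $\Phi\le2\sqrt2\,LE$.

For the family of all $j$-element sets, symmetry and concavity allow $\nu^{\mathcal F}$ to be chosen uniform, with $\sigma_{\mathcal F}=L\sqrt{j/N}$. By exchangeability, assigning this family the weight $\sum_{|A|=j}\mu_A$ is dual feasible. Hence $Z\ge LE$, and (4) applies.

For I.I.D. clients, Jensen's inequality gives the stated upper bound. The law of large numbers and Fatou's lemma give the limit. ∎

*Proof of Corollary 3.* Here $D=\Theta_\alpha(N^{1/\alpha})$. Since $\delta\ge1$ and $\alpha>2$, Corollary 2 gives $\Phi=\Theta_\alpha(L)$. This proves the first claim.

For a fixed $(\mathbf p,M)$, let $X\ge1$ count the distinct participants and put $\bar M=\mathbb EX$. Let $\bar R$ be the worst-case expected number of rounds. Apply Theorem 3 twice. Unit weight on $\mathcal N$ gives $Z=L$, while unit weight on each singleton gives $Z\ge\sqrt NL$. Therefore
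$$\bar R\ge c\max\{1,\sqrt N/\bar M\}\,L\Gamma/\epsilon.$$

The participation indicators are negatively correlated, so $\mathbb EX^2\le2\bar M^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\bar M/2)\ge1/8$. The maximum of $j$ latencies is at least $j^{1/\alpha}$ with probability at least $1-1/e$. Each round thus has expected length at least $c\bar M^{1/\alpha}$. Finally,
$$\bar M^{1/\alpha}\max\{1,\sqrt N/\bar M\}\ge N^{1/(2\alpha)}.\qquad ∎$$

*Proof of Corollary 4.* The class contains all instances with $L_i=\zeta/2$, and $\Phi$ is homogeneous of degree one in $\ell$. Theorem 1 gives the lower bound.

For the upper bound, we use a composite step on a delegate client, as in [11]. Let $i_0$ minimize $\mathbb E\delta_i$. Apply the estimator of Algorithm 1 to
$$\tilde f=f-F_{i_0}=\sum_id_i(F_i-F_{i_0}),$$
with $\ell_i=\zeta d_i$. Adding $i_0$ to each cohort at most doubles its expected latency. Lemma 2 holds with $L=\zeta$ and $e_t=g_t-\nabla\tilde f(x_t)$.

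Put $\lambda=63\zeta$ and $\eta=1/(\bar L+\lambda)$. In one further round, client $i_0$ starts from $x_t$ and takes $\lceil1/(\eta\lambda)\rceil\le I$ gradient steps of size $\eta$ on
$$Q_t(x)=F_{i_0}(x)+\langle g_t,x-x_t\rangle+\frac\lambda2\|x-x_t\|^2.$$
Let $x_{t+1}$ be the last point and $\Delta_t=Q_t(x_t)-Q_t(x_{t+1})$. Let $x'_t$ be the evaluated point with the smallest $\|\nabla Q_t\|$. Each step decreases $Q_t$ by at least $\eta\|\nabla Q_t\|^2/2$, so
$$\|\nabla Q_t(x'_t)\|^2\le2\lambda\Delta_t,\qquad\|x'_t-x_t\|^2\le4\Delta_t/\lambda.$$

Smoothness of $\tilde f$ and Young's inequality give
$$f(x_{t+1})-f(x_t)\le-\Delta_t-16\zeta\|\phi_t\|^2+\frac{\|e_t\|^2}{60\zeta}.$$
By (5), $\sum_t\mathbb E[\Delta_t+\zeta\|\phi_t\|^2]\le\Gamma$. Moreover,
$$\|\nabla f(x'_t)\|\le\|\nabla Q_t(x'_t)\|+\|e_t\|+(\lambda+\zeta)\|x'_t-x_t\|.$$
Hence $\sum_t\mathbb E\|\nabla f(x'_t)\|^2\le C\zeta\Gamma$. After $T=\lceil C\zeta\Gamma/\epsilon\rceil$ iterations, a uniformly chosen $x'_t$ meets the accuracy requirement.

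As in Appendix A, the cohorts cost at most $D+CT\Phi_d$. The extra rounds cost $T\,\mathbb E\delta_{i_0}\le T\Phi_d$, because every nonempty cohort has expected latency at least $\mathbb E\delta_{i_0}$. ∎
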